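# Parallel sampling from noisy density evaluations with Picard maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel sampling from a distribution $\pi$ on $\mathbb R^d$ when only unbiased, finite-variance estimates of its density or log-density are available, as in pseudo-marginal Markov chain Monte Carlo. Such noise can limit every method that reproduces a Metropolis trajectory to a logarithmic speedup, in any dimension. We introduce a Picard recursion which uses new noisy evaluations at each sweep, does not converge, and still returns an accurate sample. For smooth targets satisfying a log-Sobolev inequality, at fixed condition number and total variation accuracy, it needs $\tilde O(1+d/K)$ parallel iterations on $K$ processors. The speedup is thus linear up to $K=d$, and the bound is optimal up to logarithmic factors. No assumption is made on third derivatives. The proof shows that the bias is governed by the variance of the disagreement between sweeps, and not by its size.

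## 1. Introduction

### 1.1. Markov chain Monte Carlo with noisy evaluations

Let $\pi\propto e^{-V}$ be a distribution on $\mathbb R^d$. In many Bayesian models neither $V$ nor its gradient can be computed, and one only has Monte Carlo estimates of $e^{-V(x)}$ or $V(x)$. Examples are latent variable models, state-space models and approximate Bayesian computation (ABC). The standard tool is the pseudo-marginal algorithm (Beaumont, 2003; Andrieu & Roberts, 2009), a Metropolis chain in which the estimate replaces the density. Each estimate is itself a simulation, so cost is measured by the number of evaluations.

On one processor, moderate noise does not change the dependence on the dimension. For well-conditioned log-concave targets, Random Walk Metropolis (RWM) needs $\tilde O(d)$ exact evaluations (Andrieu et al., 2024). Chen et al. (2026, Theorem 3.5) obtain the same order from values with sub-Gaussian noise. Both algorithms consist of about $d$ dependent steps. Zeroth-order Langevin schemes also tolerate noise, but the guarantees of Roy et al. (2022) require at least order $d^2$ evaluations. Throughout, $\tilde O$ hides constants and logarithmic factors.

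### 1.2. Parallel sampling

The usual way to exploit $K$ processors in a pseudo-marginal chain is to average $K$ estimates. At best this recovers the efficiency of the noiseless chain (Andrieu & Vihola, 2015; see also Sherlock et al., 2017), so the number of sequential steps remains of order $d$.

Much more is known for exact evaluations. Grazzi & Zanella (2025) compute an RWM trajectory as the fixed point of a Picard map. Under a Hessian-Lipschitz condition they prove a linear speedup up to $K\approx\sqrt d$. Pozza & Zanella (2026) obtain a polynomial speedup from finite differences whose error is treated as negligible.

With exact gradients, Picard methods need polylogarithmically many rounds, with polynomially many gradients per round (Shen & Lee, 2019; Anari et al., 2024; Zhou & Sugiyama, 2025). Logarithmically many rounds are necessary (Dogariu, 2026). At condition number 2 and constant accuracy, OpenAI (2026) shows that $d^{o(1)}$ exact first-order queries suffice. None of these upper bounds covers values observed with noise of constant size.

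Grazzi & Zanella (2025) list pseudo-marginal and ABC problems among their motivations, but analyse only exact evaluations. They also observe that an approximate Picard algorithm appears to need $\tilde O(1)$ iterations on $d$ processors, and leave its bias unanalysed. With a different approximate recursion, we reach this complexity under noisy evaluations and with a guarantee in total variation.

### 1.3. Structure of the paper and main results

Section 2 shows that a pseudo-marginal trajectory cannot in general be reproduced quickly, and introduces the *Noisy Picard algorithm*. Section 3 analyses it. Theorem 2, the main result, gives a sample within total variation distance $\epsilon$ of $\pi$ after $\tilde O(\kappa)$ parallel iterations, where $\kappa$ is the condition number. From a standard initialization and at a constant noise level, each iteration uses

$$\tilde O\left(\kappa^2d/\epsilon^2+\kappa^4/\epsilon^4\right)$$

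noisy values. For comparison, the algorithm of Zhou & Sugiyama (2025) uses $\tilde O(\kappa)$ rounds of $\tilde O(\kappa^2d/\epsilon^2)$ exact gradients. We know of no earlier sampler with a provable linear speedup over a polynomial range of $K$ under noisy evaluations.

Section 4 gives a matching lower bound in $d$, $K$ and the noise level of the density estimator. Section 5 lists limitations and open questions. Proofs are in the appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $\mathcal W_2$ for the quadratic Wasserstein distance. The letter $C$ denotes universal constants.

## 2. Sampling algorithms based on noisy Picard maps

### 2.1. Noisy evaluations

A *parallel iteration* is a batch of at most $K$ evaluations, at points chosen before any answer in the batch is seen.

**Assumption 1 (Noisy evaluations).** Given the query point $x$, an evaluation is independent of all earlier randomness and of the other evaluations in its batch, and its law depends only on $x$. For a known $v\ge1$, one of the following holds for all $x$:

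- (a) it returns $\hat V(x)$, with mean $V(x)$ and variance at most $v$;
- (b) it returns $\hat p(x)\ge0$, with $\mathbb E\hat p(x)=e^{-V(x)}$ and $\mathbb E\hat p(x)^2\le v\,e^{-2V(x)}$.

Case (b) is the pseudo-marginal setting. The law of the noise is unknown and may vary with $x$ in any measurable way. Common random numbers are not available.

Fix $n=2^\ell$, with $\ell\ge1$ an integer. We call an evaluation of a function *normalized* if its error has mean zero, variance at most 1 and absolute value at most $n$. Both cases of Assumption 1 reduce to this one.

**Lemma 1.** Under Assumption 1, from $Cv\ell$ simultaneous evaluations at $x$ one can compute a random variable whose law is within total variation distance $4/n^2$ of that of a normalized evaluation of $V(x)$.

### 2.2. The limits of trajectory reproduction

Given innovations $W_i$, the Picard recursion for a chain $X_{i+1}=X_i+f(X_i,W_i)$ is

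$$X_i^{(j)}=X_0+\sum_{k<i}f(X_k^{(j-1)},W_k),\qquad j=1,2,\dots\tag{1}$$

All terms of one sweep can be computed simultaneously. For RWM this is effective because nearby states usually lead to the same acceptance decision. Noise destroys this property, and no other way of computing the trajectory can compensate.

Let $\hat p(x)=\omega(x)e^{-|x|^2/2}$, where $\omega(0)=2$ and the other $\omega(x)$ are independent and uniform on $\{0,2\}$. Consider the pseudo-marginal chain with $X_0=0$ which moves to $X_i+Z_i$ when $\hat p(X_i+Z_i)\ge e^{-E_i}\hat p(X_i)$. Its innovations are $Z_i\sim\mathcal N(0,I_d/d)$ and standard exponential variables $E_i$.

**Proposition 1.** Let $T$ exceed a universal constant, and let $d$ and $K$ be arbitrary. Suppose an algorithm knows the innovations, reads $K$ values of $\omega$ per iteration, and returns $(X_0,\dots,X_T)$ with probability at least $1/2$. Then it uses at least $T/(20\lceil\log_2(8KT)\rceil)-1$ parallel iterations.

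We therefore ask only that the output have approximately the right law.

### 2.3. The Noisy Picard algorithm

Let $U$ be a potential with noisy evaluations $\hat U$, and set

$$\xi=(2n)^{-1/2},\qquad \eta=\xi^2/2=1/(4n),\qquad s=n^{-1/4}.$$

An innovation is a pair $W=(Z,G)$ of independent $\mathcal N(0,I_d)$ vectors. Define the random increment

$$\hat f(x,W)=\xi\{aZ+c(a)G\},\qquad a=\left[-\frac{\xi}{4s}\{\hat U(x+sZ)-\hat U(x-sZ)\}\right]_n,\tag{2}$$

where $[\cdot]_n$ rounds to a nearest multiple of $1/n$ and $c(a)=\{1-\min(a^2,1/2)\}^{1/2}$.

The term $\xi aZ$ is the two-point estimator of Nesterov & Spokoiny (2017). Up to rounding, its mean is $-\eta\nabla U_s(x)$, where $U_s(x)=\mathbb EU(x+sZ)$. The factor $c(a)$ removes from the injected noise the variance that this estimator adds. Related corrections appear in Vollmer et al. (2016) and Pozza & Zanella (2026). Rounding limits the information that $a$ carries about $Z$, which the proof uses.

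**Algorithm 1 (Noisy Picard block).**

*Input:* $x\in\mathbb R^d$, $n=2^\ell$.

1. Draw $W_0,\dots,W_{n-1}$ independently and set $X^{(0)}_i=x$ for $0\le i\le n$.
2. For $j=1,\dots,2\ell$:
   - (a) compute $\hat f(X_i^{(j-1)},W_i)$ for $0\le i<n$ in parallel, using new evaluations;
   - (b) set $X_i^{(j)}=x+\sum_{k<i}\hat f(X_k^{(j-1)},W_k)$ for $0\le i\le n$.

*Output:* $X_n^{(2\ell)}$.

The innovations are shared between sweeps but the evaluation noise is not, so the recursion has no fixed point in general. We denote the law of the output by $\hat P(x,\cdot)$. We compare it with the law $P(x,\cdot)$ of $Y_n$, where $Y$ is the unadjusted Langevin chain

$$Y_0=x,\qquad Y_{i+1}=Y_i-\eta\nabla U_s(Y_i)+\xi\Gamma_i,\qquad \Gamma_i\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d).\tag{3}$$

### 2.4. From blocks to samples

Algorithm 1 will be accurate after convolution with a Gaussian. This suits the proximal sampler (Lee et al., 2021), whose step from $y$ draws $X$ from the density proportional to $\exp\{-V(x)-|x-y|^2/(2h)\}$ and returns $X+\sqrt hG$. A second phase removes the Gaussian by halving $h$ repeatedly, as in a discrete version of stochastic localization (Eldan, 2013). Below, $L$ is the smoothness constant of $V$, and each $G$ is a new $\mathcal N(0,I_d)$ vector.

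**Algorithm 2 (Noisy Picard sampler).**

*Input:* $X_0\sim\mu_0$ and $n,N_1,N_2\in\mathbb N$.

1. Set $h=1/(2L)$ and $y=X_0+\sqrt hG$.
2. For $k=1,\dots,N_1+N_2$:
   - (a) let $U(z)=V(y+\sqrt{h/2}\,z)+|z|^2/4$, evaluated through Lemma 1;
   - (b) starting from $0$, apply Algorithm 1 successively $16\ell$ times, and call the result $z$;
   - (c) set $y'=y+\sqrt{h/2}\,(z+\sqrt2G)$;
   - (d) if $k\le N_1$, set $y=y'$; otherwise set $y=(y+y')/2$ and $h=h/2$.

*Output:* $y$.

Apart from the evaluations, the work in a sweep is a prefix sum of $n$ vectors, which can also be done in parallel.

## 3. Complexity results under a log-Sobolev inequality

### 3.1. Assumptions on the target

**Assumption 2 (Smooth target and initialization).** The function $V$ is twice continuously differentiable, with $-LI_d\preceq\nabla^2V\preceq LI_d$. For some $0<m\le L$ and all $\mu$,

$$\mathrm{KL}(\mu\,\|\,\pi)\le\frac1{2m}\,\mathbb E_\mu\left|\nabla\log\frac{d\mu}{d\pi}\right|^2 .$$

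The initial law satisfies $\mathrm{KL}(\mu_0\,\|\,\pi)\le D$ for some $D\ge d$. We write $\kappa=L/m$.

The log-Sobolev inequality holds when $V$ is $m$-strongly convex. In that case the usual start $\mu_0=\mathcal N(x^\star,L^{-1}I_d)$ at the minimizer $x^\star$ allows $D=d(1+\log\kappa)$. Unlike Grazzi & Zanella (2025), we impose no Lipschitz condition on the Hessian.

Since $h\le1/(2L)$, the potentials in Algorithm 2 satisfy the curvature bounds in the next assumption.

**Assumption 3 (Local problem).** The function $U$ is twice continuously differentiable, $I_d/4\preceq\nabla^2U\preceq I_d$, and its evaluations are normalized. We write $\nu\propto e^{-U}$.

### 3.2. Main results

For $\phi\in C^2(\mathbb R^d)$, let $[\phi]_1=\sup|\nabla\phi|$ and $[\phi]_2=\sup\|\nabla^2\phi\|_F$. Define

$$\beta(x)=\left\{\frac{d+|\nabla U(x)|^2}{n}\right\}^{1/2}+n^{-1/4}.$$

**Theorem 1 (Strong and weak error of one block).** There are universal constants $c_0,C>0$ such that, under Assumption 3, if $\beta(x)\le c_0/\ell$, then

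$$\mathcal W_2\{\hat P(x,\cdot),P(x,\cdot)\}\le C\beta(x)\,n^{1/4}\le n^{1/4},\tag{4}$$

and, for every $\phi$ with $[\phi]_1+[\phi]_2<\infty$,

$$|\hat P\phi(x)-P\phi(x)|\le C\ell^4\beta(x)\,([\phi]_1+[\phi]_2).\tag{5}$$

When $|\nabla U(x)|^2=O(d)$, the bound (5) is small once $n$ exceeds $d$ by a polylogarithmic factor, although (4) is then about $d^{1/4}$. Gaussian convolutions of indicator functions have bounded $[\phi]_1$ and $[\phi]_2$ in every dimension, which leads to a total variation bound.

**Corollary 1.** Under Assumption 3,

$$\big\|(\delta_0\hat P^{16\ell})*\mathcal N(0,2I_d)-\nu*\mathcal N(0,2I_d)\big\|_{\mathrm{TV}}\le C\ell^8\beta(0).$$

Adding these errors over the steps of Algorithm 2 gives the main result.

**Theorem 2 (Parallel round complexity with noisy evaluations).** Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$. Set

$$N_1=\lceil2\kappa\log(8D/\epsilon^2)\rceil,\qquad N_2=\lceil\log_2(d/\epsilon)\rceil,\qquad N=N_1+N_2 .$$

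For a large enough universal constant $C_1$, let $n=2^\ell\ge2$ be the smallest power of two with

$$C_1N\ell^8\{(D/n)^{1/2}+n^{-1/4}\}\le\epsilon .\tag{6}$$

Then the law of the output of Algorithm 2 is within total variation distance $\epsilon$ of $\pi$. The algorithm performs $32N\ell^2$ sweeps, each consisting of at most $Cvn\ell$ simultaneous evaluations. On $K$ processors it therefore takes

$$\tilde O\left\{\kappa+\frac{v}{K}\left(\frac{\kappa^3D}{\epsilon^2}+\frac{\kappa^5}{\epsilon^4}\right)\right\}$$

parallel iterations.

For fixed $\kappa$ and $\epsilon$, and $D=O(d)$, this is $\tilde O(1+vd/K)$. At a constant noise level, $d$ processors thus produce a sample in polylogarithmically many iterations.

### 3.3. Comparison between strong and weak error

This subsection explains the proof informally. Evaluation noise perturbs the coefficient $a$ in (2) with variance of order $\tau=1/(ns^2)$. Two sweeps therefore stay about $\sqrt{\tau d}$ apart. Replacing $U$ by $U_s$ costs $s^2\sqrt d$, which forces $s^2\lesssim d^{-1/2}$. A contraction argument would also need $\tau d\lesssim1$, and hence $n\gtrsim d^{3/2}$.

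However, the sweeps behave like Langevin chains driven by Gaussian noises with correlation $1-O(\tau)$. Changing this correlation to 1 alters an expectation by $\tau$ times the trace of a Hessian. If that Hessian has bounded Frobenius norm, the cost is only $\tau\sqrt d$. At $s=n^{-1/4}$, both $\tau\sqrt d$ and $s^2\sqrt d$ equal $\sqrt{d/n}$.

Two difficulties remain. First, the noises are not Gaussian, because $a$ depends on $Z$. The rounded coefficients carry only polylogarithmically many bits, so $Z$ is close to a Gaussian vector independent of them (Lemma 3). Second, the Hessian involves $\nabla^3U_s$, which can be as large as $1/s$. We show that its time average along the chain satisfies a dimension-free bound (Lemma 6). This is a form of regularization by noise (Davie, 2007; Lê, 2020).

## 4. Optimality

The following bound is a standard dimension count.

**Proposition 2.** Let $d$ exceed a universal constant and let $v\ge1$. For every algorithm making at most $vd/100$ evaluations, there is an instance of Assumptions 1(b) and 2, with $L=m=1$, $\mu_0=\mathcal N(0,I_d)$ and $D=8d$, on which its total variation error exceeds $1/2$. With $d/100$ in place of $vd/100$, the same holds for exact evaluations.

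Theorem 2 and Proposition 2 together determine the parallel complexity of the pseudo-marginal problem.

**Corollary 2.** Fix $\kappa\ge1$, $\epsilon\in(0,1/2]$ and $D/d\ge8$. Under Assumptions 1(b) and 2, the optimal worst-case number of parallel iterations on $K$ processors is $1+vd/K$, up to constants and logarithmic factors. Under Assumption 1(a) with fixed $v$, it is $1+d/K$ in the same sense.

**Remark 1.** Some polynomial dependence on $1/\epsilon$ is unavoidable under Assumption 1(a), by the argument that Chen et al. (2026, Proposition 4.1) use for gradients. Take $V_0=|x|^2/2$ and $V_1=V_0+\delta\sin x_1$, whose targets are at total variation distance of order $\delta$. Let an evaluation of $V_1$ return $V_0(x)+\delta^{-1}\sin x_1$ with probability $\delta^2$, and $V_0(x)$ otherwise. Then $q$ such evaluations agree with exact evaluations of $V_0$, except with probability at most $q\delta^2$. Taking $\delta=C\epsilon$ shows that $q$ must be at least of order $1/\epsilon$.

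## 5. Extensions

The algorithm is unadjusted, so it lacks the asymptotic exactness of a pseudo-marginal chain. Its speedup is linear for fixed $\kappa$ and $\epsilon$, while its total cost depends on these parameters less favourably than that of the best sequential methods. The main open question is whether light-tailed noise allows $\tilde O(\kappa)$ iterations on $d$ processors with polylogarithmic dependence on $1/\epsilon$.

Assumption 1 bounds the noise uniformly in $x$, and it would be useful to let it grow in the tails. The logarithmic factors have not been optimized, and we report no numerical experiments.

Finally, the sweeps of the Approximate Online Picard algorithm of Grazzi & Zanella (2025) also disagree without converging. The method of Theorem 1 may help to quantify its bias, which remains open.

---

# Supplementary material

## A. Proofs for the Noisy Picard block

Assumption 3 holds throughout this section. The function $U_s$ is smooth, satisfies $I_d/4\preceq\nabla^2U_s\preceq I_d$, and has bounded derivatives of every order at least two. We often use $n\eta=1/4$.

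### A.1. Background lemmas

We use three standard facts. Let $Z\sim\mathcal N(0,I_d)$.

- **(G1)** For $F\in C^1$, $\|F(Z)-\mathbb EF(Z)\|_2\le\|\nabla F(Z)\|_2$. For $q\ge2$, $\|F(Z)-\mathbb EF(Z)\|_q\le C\sqrt q\,\|\nabla F(Z)\|_q$ (Pisier, 1986).
- **(G2)** $\mathcal W_2^2\{\mu,\mathcal N(0,I_d)\}\le2\,\mathrm{KL}\{\mu\,\|\,\mathcal N(0,I_d)\}$ (Talagrand, 1996).
- **(G3)** If $A$ and $B$ are independent centred Gaussian vectors and $F\in C^2$ has bounded Hessian, then
$$\mathbb EF(A)-\mathbb EF(B)=\frac12\int_0^1\mathbb E\big\langle\operatorname{Cov}A-\operatorname{Cov}B,\ \nabla^2F(\sqrt tA+\sqrt{1-t}B)\big\rangle\,dt .$$

The next lemma is a discrete form of the dyadic argument of Peligrad & Utev (2005) and Lê (2020).

**Lemma 2.** Let $\zeta_0,\dots,\zeta_{k-1}$, with $k\le n$, be square-integrable variables in a Euclidean space, with $\zeta_i$ measurable with respect to $\mathcal G_i$ for a filtration $(\mathcal G_i)$. Suppose that

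$$\Big\|\mathbb E\Big(\sum_{i=p}^{p'-1}\zeta_i\ \Big|\ \mathcal G_p\Big)\Big\|_2\le\gamma\sqrt{p'-p}\qquad(0\le p<p'\le k).$$

Then $\|\sum_{i<k}\zeta_i\|_2\le(1+3\ell)\gamma\sqrt k$.

*Proof.* For an integer interval $I$, put $m_I=\mathbb E(\sum_{i\in I}\zeta_i\mid\mathcal G_{\min I})$. Bisect $I_0=\{0,\dots,k-1\}$ down to singletons, which takes at most $\ell$ levels. If $I$ has halves $I'$ and $I''$, put $\Delta_I=m_{I'}+m_{I''}-m_I$. Since $m_{\{i\}}=\zeta_i$, we have $\sum_i\zeta_i=m_{I_0}+\sum_I\Delta_I$.

Each $\Delta_I$ is $\mathcal G_{\max I}$-measurable, is centred given $\mathcal G_{\min I}$, and has norm at most $3\gamma\sqrt{|I|}$. The terms of one level are therefore orthogonal, and their sum has norm at most $3\gamma\sqrt k$. ∎

**Lemma 3.** Let $Z\sim\mathcal N(0,I_d)$, and let $\mathbf a=(a_r)$ be a finite family of random variables in $n^{-1}\mathbb Z$, possibly dependent on $Z$. On an extended probability space there is $Z'\sim\mathcal N(0,I_d)$, independent of $\mathbf a$, such that for every $j$

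$$\mathbb E\big(a_j^2|Z-Z'|^2\big)\le8\sum_r\mathbb E\{a_j^2\log(2+2n|a_r|)\}+2n^{-2}.$$

*Proof.* Let $p_{\mathbf k}=\mathbb P(n\mathbf a=\mathbf k)$. Given $n\mathbf a=\mathbf k$, the law of $Z$ has density at most $1/p_{\mathbf k}$ with respect to $\mathcal N(0,I_d)$. By (G2) it can be coupled with $Z'\sim\mathcal N(0,I_d)$ at mean squared distance at most $2\log(1/p_{\mathbf k})$. The conditional law of $Z'$ does not depend on $\mathbf k$, so $Z'$ is independent of $\mathbf a$.

Let $q_{\mathbf k}=\prod_r(2+2|k_r|)^{-4}$, so that $\sum_{\mathbf k}k_j^2q_{\mathbf k}\le1$. From $\log t\le t$ we get $p_{\mathbf k}\log(1/p_{\mathbf k})\le p_{\mathbf k}\log(1/q_{\mathbf k})+q_{\mathbf k}$. Multiply by $2k_j^2/n^2$ and sum over $\mathbf k$. ∎

**Lemma 4.** Let $t(x,z)=-\xi\{U(x+sz)-U(x-sz)\}/(4s)$. For $q\ge2$,

$$\xi\,\mathbb E\{t(x,Z)Z\}=-\eta\nabla U_s(x),\qquad \|t(x,Z)-t(y,Z)\|_2\le\frac\xi2|x-y|,$$

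$$\|t(x,Z)\|_q\le C\xi\sqrt q\,\{|\nabla U(x)|+\sqrt{qd}\}.$$

The coefficient in (2) is $a=t(x,Z)+\omega+\rho$, where $\mathbb E(\omega\mid Z)=0$, $\|\omega\|_2\le n^{-1/4}/4$, $|\omega|\le n$ and $|\rho|\le1/n$.

*Proof.* The function $t$ is odd in $z$, and $\nabla_zt=-\xi\{\nabla U(x+sz)+\nabla U(x-sz)\}/4$. The identity is Gaussian integration by parts. The two inequalities follow from (G1) and $\|Z\|_q\le\sqrt{qd}$. The variable $\omega$ is $\xi/(4s)$ times a difference of two conditionally independent normalized errors, and $\rho$ is the rounding error. ∎

### A.2. Regularity of a system of sweeps: key lemmas

For $r=0,\dots,\ell$, write $r^-=\max(r-1,0)$. Consider the system

$$\bar Y^r_{i+1}=\bar Y_i^r-\eta\nabla U_s(\bar Y_i^{r^-})+\xi\bar G_i,\qquad 0\le r\le\ell,\tag{7}$$

started from an arbitrary point $\mathbf y=(y^0,\dots,y^\ell)$. All components share the independent $\mathcal N(0,I_d)$ vectors $\bar G_i$. Let $\mathcal G_i=\sigma(\bar G_0,\dots,\bar G_{i-1})$. Component $0$ is the chain (3), and components that all start at the same point remain equal.

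We first prove an integration by parts formula in the style of Bismut (1984).

**Lemma 5.** Let $F:\mathbb R^d\to\mathbb R^d$ be continuously differentiable with bounded Jacobian $\nabla F$, and suppose $|F|\le1$. For all $r$ and $0\le p<i\le n$,

$$\big\|\mathbb E\{\nabla F(\bar Y_i^r)\mid\mathcal G_p\}\big\|_F^2\le\frac2{\eta(i-p)} .$$

*Proof.* By the Markov property we may take $p=0$. Fix a unit vector $\theta$. Starting from $\delta_0^{b}=0$ for all $b$, define for $k<i$

$$h_k=\theta/i+\eta\nabla^2U_s(\bar Y_k^{r^-})\delta_k^{r^-},\qquad \delta^{b}_{k+1}=\delta_k^{b}-\eta\nabla^2U_s(\bar Y_k^{b^-})\delta_k^{b^-}+h_k .$$

Then $h_k$ is $\mathcal G_k$-measurable and $\delta_i^r=\theta$. The maximum $\delta^*$ of all the $|\delta_k^b|$ satisfies $\delta^*\le1+2n\eta\delta^*$. Hence $\delta^*\le2$ and $|h_k|\le3/(2i)$.

The recursion for $\delta$ is the linearization of (7), so

$$\theta=\delta^r_i=\xi^{-1}\sum_{k<i}(\partial\bar Y_i^r/\partial\bar G_k)\,h_k .$$

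Since $h_k$ does not depend on $\bar G_k$, Gaussian integration by parts gives, for each coordinate $F_\alpha$,

$$\mathbb E\langle\nabla F_\alpha(\bar Y_i^r),\theta\rangle=\mathbb E\Big\{F_\alpha(\bar Y_i^r)\,\xi^{-1}\sum_{k<i}\langle\bar G_k,h_k\rangle\Big\}.$$

The weight multiplying $F_\alpha$ is a sum of martingale differences, with second moment at most $9/(4\xi^2i)\le2/(\eta i)$. Applying Cauchy–Schwarz and maximizing over $\theta$ gives $|\mathbb E\nabla F_\alpha(\bar Y_i^r)|^2\le2\,\mathbb EF_\alpha(\bar Y_i^r)^2/(\eta i)$. Sum over $\alpha$. ∎

For a matrix $\Sigma$, let $\nabla^3U_s(y)[\Sigma]$ be the vector whose coordinate $\alpha$ is $\langle\partial_\alpha\nabla^2U_s(y),\Sigma\rangle$.

**Lemma 6.** Let $\Sigma_i$ be $\mathcal G_i$-measurable matrices with $\|\Sigma_i\|_F\le4$ and $\|\Sigma_{i+1}-\Sigma_i\|_F\le8\eta$. For all $r$ and $k\le n$,

$$\Big\|\eta\sum_{i<k}\nabla^3U_s(\bar Y_i^r)[\Sigma_i]\Big\|_2\le C\ell^2 .$$

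*Proof.* Fix a unit vector $\theta$ and let $F=(\nabla^2U_s)\theta$. Then $|F|\le1$ and $\nabla F=\partial_\theta\nabla^2U_s$. Since $\nabla F(y)=s^{-1}\mathbb E\{\nabla^2U(y+sZ)\theta Z^{\top}\}$, Bessel's inequality gives $\|\nabla F\|_F\le1/s\le\eta^{-1/2}$.

Put $A_{p,p'}=\eta\sum_{i=p}^{p'-1}\nabla F(\bar Y_i^r)$. Using the last bound for $i=p$ and Lemma 5 for $i>p$, we obtain

$$\|\mathbb E(A_{p,p'}\mid\mathcal G_p)\|_F\le4\sqrt{\eta(p'-p)} .$$

Lemma 2, applied conditionally on $\mathcal G_p$ in the space of matrices, gives

$$\mathbb E(\|A_{p,p'}\|_F\mid\mathcal G_p)\le C\ell\sqrt{\eta(p'-p)} .\tag{8}$$

Let $\zeta_i=\eta\nabla^3U_s(\bar Y_i^r)[\Sigma_i]$. Summation by parts yields

$$\Big\langle\theta,\sum_{i=p}^{p'-1}\zeta_i\Big\rangle=\langle A_{p,p'},\Sigma_{p'-1}\rangle-\sum_{i=p+1}^{p'-1}\langle A_{p,i},\Sigma_i-\Sigma_{i-1}\rangle .$$

By (8), the conditional mean of this quantity given $\mathcal G_p$ is at most $(4+8n\eta)C\ell\sqrt{\eta(p'-p)}$. Taking the supremum over a countable dense set of $\theta$ gives

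$$\Big|\mathbb E\Big(\sum_{i=p}^{p'-1}\zeta_i\ \Big|\ \mathcal G_p\Big)\Big|\le C\ell\sqrt{\eta(p'-p)} .$$

A second application of Lemma 2 completes the proof. ∎

**Lemma 7.** For $k\le n$ and $0\le o\le\ell$, let $u(\mathbf y)=\mathbb E\phi(\bar Y_k^o)$. Every $d\times d$ block of its Hessian satisfies

$$\|\nabla_{y^r}\nabla_{y^{r'}}u\|_F\le4[\phi]_2+C\ell^2[\phi]_1 .$$

Moreover, $[P\phi]_1\le[\phi]_1$ and $[P\phi]_2\le[\phi]_2+C\ell^2[\phi]_1$.

*Proof.* Let $J_i^b=\partial\bar Y_i^b/\partial y^r$ and $\tilde J_i^b=\partial\bar Y_i^b/\partial y^{r'}$. Their operator norms are at most $(1+\eta)^n\le2$, and they change by at most $2\eta$ per step in operator norm. Fix a matrix $S$ with $\|S\|_F=1$. Then $\Sigma_i^b=J_i^bS(\tilde J_i^b)^\top$ satisfies the conditions of Lemma 6.

Let $\Xi_i^b=\sum_{\alpha,\alpha'}S_{\alpha\alpha'}\,\partial^2\bar Y_i^b/\partial y^r_\alpha\partial y^{r'}_{\alpha'}$. Then $\Xi^b_0=0$ and

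$$\Xi^b_{i+1}=\Xi_i^b-\eta\nabla^2U_s(\bar Y_i^{b^-})\Xi_i^{b^-}-\eta\nabla^3U_s(\bar Y_i^{b^-})[\Sigma_i^{b^-}] .$$

By Lemma 6, the finite number $\Xi^*=\max_{b,i}\|\Xi_i^b\|_2$ satisfies $\Xi^*\le\Xi^*/4+C\ell^2$. Differentiating under the expectation, which is allowed because the derivatives involved are bounded, we get

$$\langle\nabla_{y^r}\nabla_{y^{r'}}u,S\rangle=\mathbb E\langle\nabla^2\phi(\bar Y_k^o),\Sigma_k^o\rangle+\mathbb E\langle\nabla\phi(\bar Y_k^o),\Xi_k^o\rangle\le4[\phi]_2+C\ell^2[\phi]_1 .$$

For $P\phi$, take $o=r=r'=0$ and $k=n$. Then $J_n^0$ is a product of contractions $I_d-\eta\nabla^2U_s$. This gives the bound on $[P\phi]_1$ and replaces the factor 4 by 1. ∎

### A.3. Proof of Theorem 1

Write $\beta=\beta(x)$. The condition $\beta\le c_0/\ell$ implies $d+|\nabla U(x)|^2\le n$ and $n\ge c_0^{-4}$, so $n$ is large when $c_0$ is small. Let $a_i^{(j)}$ be the coefficient used at time $i$ in sweep $j$.

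*Step 1: a coupling.* The state $X_i^{(j)}$ depends only on variables with time index less than $i$. We may therefore generate all sweeps together, in order of time. Let $\mathcal F_i$ contain all variables with time index less than $i$, including the auxiliary ones defined next.

Set $Y_0=x$. At time $i$, draw $Z_i$ and the evaluations of all sweeps. Let $a_i^{(0)}$ be a point of $n^{-1}\mathbb Z\cap[-1/2,1/2]$ nearest to $t(Y_i,Z_i)$, and put $\mathbf a_i=(a_i^{(0)},\dots,a_i^{(2\ell)})$. Apply Lemma 3 conditionally on $\mathcal F_i$, with a measurable choice of optimal couplings, to obtain $Z_i'$. Then draw $G_i$ independently and define

$$\Gamma_i^{(j)}=a_i^{(j)}Z_i'+c(a_i^{(j)})G_i,\qquad Y_{i+1}=Y_i-\eta\nabla U_s(Y_i)+\xi\Gamma_i^{(0)} .$$

Given $\mathcal F_i$ and $\mathbf a_i$, the vectors $Z_i'$ and $G_i$ are independent standard Gaussians. Since $|a_i^{(0)}|\le1/2$, the vector $\Gamma_i^{(0)}$ is standard Gaussian and independent of $\mathcal F_i$. Thus $Y$ is the chain (3).

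*Step 2: the reference coefficient.* We have $|\nabla U_s(x)|\le|\nabla U(x)|+\sqrt d\le2\beta\sqrt n$. Summing (3) gives, for $q\ge2$,

$$\max_i\|Y_i-x\|_q\le\tfrac14\max_i\|Y_i-x\|_q+\tfrac14|\nabla U_s(x)|+\sqrt{qd}.$$

Hence $\max_i\|Y_i-x\|_q\le C\beta\sqrt{qn}$. By Lemma 4, $t_i=t(Y_i,Z_i)$ satisfies $\|t_i\|_q\le Cq\beta$. For $q=2\ell$ and small $c_0$ this is at most $1/4$, so $\mathbb E(t_i^2\mathbf 1_{|t_i|>1/2})\le2^{q}4^{-q}=n^{-2}$. Therefore

$$\|a_i^{(0)}-t_i\|_2\le2/n,\qquad\|a_i^{(0)}\|_2\le C\beta .\tag{9}$$

*Step 3: the cost of decoupling.* We first need a crude third-moment bound. By Lemma 4, conditionally on $\mathcal F_i$, the $L^6$ norm of $a_i^{(j)}$ is at most $Cn(1+|X_i^{(j-1)}-x|)$. By Hölder's inequality and $\xi\sqrt d\le1$, the conditional $L^3$ norm of the increment has a bound of the same form. So $m_j=\max_i\|X_i^{(j)}-x\|_3$ satisfies

$$m_0=0,\qquad 1+m_j\le Cn^2(1+m_{j-1})\le n^3(1+m_{j-1}).$$

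It follows that $\|a_i^{(j)}\|_3\le n^{6\ell}$ for all $i$ and $j$.

In Lemma 3, use $\log(2+2n|a|)\le\log(2+2nR)+|a|/R$ with $R=n^{18\ell+3}$, and take expectations. This gives

$$\|a_i^{(j)}(Z_i-Z_i')\|_2\le C\ell^{3/2}\|a_i^{(j)}\|_2+C/n .\tag{10}$$

The increment of sweep $j$ equals $\xi\Gamma_i^{(j)}+\xi a_i^{(j)}(Z_i-Z_i')$. By Lemma 4 and the independence of $Z_i'$ and $\mathbf a_i$, the second term has conditional mean $-\eta\nabla U_s(X_i^{(j-1)})+\xi\,\mathbb E(\rho Z_i\mid\mathcal F_i)$ given $\mathcal F_i$. Bessel's inequality gives $|\mathbb E(\rho Z_i\mid\mathcal F_i)|\le1/n$.

Let $b_j=\max_i\|a_i^{(j)}-a_i^{(0)}\|_2$. Orthogonality of martingale differences, with (9) and (10), yields

$$X_i^{(j)}=x+\sum_{k<i}\{\xi\Gamma_k^{(j)}-\eta\nabla U_s(X_k^{(j-1)})\}+M_i^{(j)},\qquad\|M_i^{(j)}\|_2\le C\ell^{3/2}(\beta+b_j).\tag{11}$$

*Step 4: the strong error.* Let $e_j=\max_i\|X_i^{(j)}-Y_i\|_2$, so that $e_0\le C\beta\sqrt n$ by Step 2. By Lemma 4 and (9),

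$$b_j\le n^{-1/2}e_{j-1}+n^{-1/4}.\tag{12}$$

The function $c$ is 1-Lipschitz. Hence the martingale differences $\Gamma_i^{(j)}-\Gamma_i^{(0)}$ have second moment at most $2db_j^2$. Subtracting (3) from (11) gives

$$e_j\le e_{j-1}/4+\sqrt d\,b_j+C\ell^{3/2}(\beta+b_j).$$

Now $\sqrt d\le\beta\sqrt n$ and $\ell^{3/2}\le Cn^{1/4}\le C\beta\sqrt n$. Using (12), we get

$$e_j\le(1/4+C\beta)e_{j-1}+C\beta n^{1/4}.$$

For small $c_0$ the first coefficient is at most $1/2$. Since $2^{-\ell}=1/n$,

$$e_j\le C\beta n^{1/4}\le n^{1/4}\quad(j\ge\ell),\qquad b_j\le2n^{-1/4}\quad(j>\ell).\tag{13}$$

This proves (4).

*Step 5: removing the remainder.* Put $Y^0=Y$. For $1\le r\le\ell$, define

$$Y_0^r=x,\qquad Y^r_{i+1}=Y_i^r-\eta\nabla U_s(Y_i^{r-1})+\xi\Gamma_i^{(\ell+r)} .$$

Let $g_r=\max_i\|X_i^{(\ell+r)}-Y_i^r\|_2$. By (11) and (13), $g_0\le n^{1/4}$ and $g_r\le g_{r-1}/4+C\ell^{3/2}\beta$. Thus $g_\ell\le C\ell^{3/2}\beta$, and

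$$|\hat P\phi(x)-\mathbb E\phi(Y_n^\ell)|\le C\ell^{3/2}\beta\,[\phi]_1 .\tag{14}$$

*Step 6: the weak error.* The process $\mathbf Y_i=(Y_i^0,\dots,Y_i^\ell)$ has the same drift as (7), but its components have different noises. Let $u_i(\mathbf y)$ be the expectation of $\phi(\bar Y^\ell_{n-i})$ when (7) starts from $\mathbf y$. Then $u_0(x,\dots,x)=P\phi(x)$, and

$$\mathbb E\phi(Y_n^\ell)-P\phi(x)=\sum_{i<n}\mathbb E\{u_{i+1}(\mathbf Y_{i+1})-u_i(\mathbf Y_i)\}.\tag{15}$$

Fix $i$. Write $\alpha_0=a_i^{(0)}$, $\alpha_r=a_i^{(\ell+r)}$ for $r\ge1$, and $w_r=(\alpha_r,c(\alpha_r))\in\mathbb R^2$. Given $\mathcal F_i$ and $\mathbf a_i$, the noises of the components are jointly centred Gaussian, with covariance blocks $\xi^2\langle w_r,w_{r'}\rangle I_d$. In (7), every block is $\xi^2I_d$.

Since $|\alpha_0|\le1/2<1/\sqrt2$, we have $0\le|w_r|^2-1=(\alpha_r^2-1/2)_+\le C(\alpha_r-\alpha_0)^2$. Therefore

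$$|\langle w_r,w_{r'}\rangle-1|=\tfrac12\big||w_r|^2+|w_{r'}|^2-2-|w_r-w_{r'}|^2\big|\le C\{(\alpha_r-\alpha_0)^2+(\alpha_{r'}-\alpha_0)^2\}.$$

By (13), the right-hand side has mean at most $Cn^{-1/2}$.

Apply (G3) conditionally on $\mathcal F_i$ and $\mathbf a_i$. Using $|\operatorname{tr}A|\le\sqrt d\,\|A\|_F$ and Lemma 7, each term of (15) is at most, in absolute value,

$$\frac{\xi^2}2(\ell+1)^2\cdot Cn^{-1/2}\cdot\sqrt d\,\big(4[\phi]_2+C\ell^2[\phi]_1\big).$$

There are $n$ terms, $n\xi^2=1/2$ and $\sqrt{d/n}\le\beta$. Together with (14), this proves (5). ∎

### A.4. Proof of Corollary 1

**Lemma 8.** For all $\mu,\mu'$, we have $\mathcal W_2(\mu P,\mu'P)\le e^{-1/16}\mathcal W_2(\mu,\mu')$. Moreover, $\mathcal W_2(\nu P,\nu)\le C\sqrt{d/n}$.

*Proof.* The first claim follows from synchronous coupling, since $y\mapsto y-\eta\nabla U_s(y)$ is $(1-\eta/4)$-Lipschitz.

For the second, let $d\mathsf X_t=-\nabla U(\mathsf X_t)\,dt+\sqrt2\,dB_t$ be stationary with law $\nu$, for $0\le t\le1/4$. We have $\mathbb E_\nu|\nabla U|^2=\mathbb E_\nu\Delta U\le d$, so $\|\mathsf X_t-\mathsf X_{t'}\|_2\le C\sqrt{d|t-t'|}$. Let

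$$F(y)=\frac12\int_0^{s^2}\mathbb E\nabla U(y+\sqrt rZ)\,dr .$$

The second derivatives of the integrand are $O(r^{-1/2})$, so $F\in C^2$. Its Jacobian has operator norm at most $s^2/2$, and the heat equation gives $\Delta F=\nabla U_s-\nabla U$. By Itô's formula,

$$\int_0^t(\nabla U_s-\nabla U)(\mathsf X_r)\,dr=F(\mathsf X_t)-F(\mathsf X_0)+\int_0^t(\nabla F\,\nabla U)(\mathsf X_r)\,dr-\sqrt2\int_0^t\nabla F(\mathsf X_r)\,dB_r .$$

The right-hand side has $L^2$ norm at most $Cs^2\sqrt d$.

Run (3) from $\mathsf X_0$ with the same Brownian increments. Then $e^*=\max_i\|Y_i-\mathsf X_{i\eta}\|_2$ satisfies $e^*\le e^*/4+C\sqrt{\eta d}+Cs^2\sqrt d$. The last two terms are at most $C\sqrt{d/n}$. ∎

*Proof of Corollary 1.* Write $\beta_0=\beta(0)$ and $R=16\ell$. Strong convexity gives $|z|\le4|\nabla U(z)-\nabla U(0)|$, so $\mathcal W_2(\delta_0,\nu)\le8\beta_0\sqrt n$. By Lemma 8 and $e^{-\ell}\le1/n$,

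$$\mathcal W_2(\delta_0P^R,\nu)\le C\beta_0 .\tag{16}$$

Let $\tilde P(x,\cdot)=\hat P(x,\cdot)$ if $\beta(x)\le c_0/\ell$, and $\tilde P(x,\cdot)=P(x,\cdot)$ otherwise. For every $x$, the kernel $\tilde P$ satisfies (5) and $\mathcal W_2\{\tilde P(x,\cdot),P(x,\cdot)\}\le n^{1/4}$. Hence

$$\mathcal W_2(\mu\tilde P,\nu)\le e^{-1/16}\mathcal W_2(\mu,\nu)+n^{1/4}+C\sqrt{d/n}.$$

Let $(z_k)$ be the chain with kernel $\tilde P$ and $z_0=0$. Its law stays within $\mathcal W_2$ distance $C\beta_0\sqrt n$ of $\nu$. Thus $\|\nabla U(z_k)\|_2\le C\beta_0\sqrt n$ and $\mathbb E\beta(z_k)\le C\beta_0$. By Markov's inequality,

$$\|\delta_0\hat P^R-\delta_0\tilde P^R\|_{\mathrm{TV}}\le\sum_{k<R}\mathbb P\{\beta(z_k)>c_0/\ell\}\le C\ell^2\beta_0 .\tag{17}$$

For a Borel set $A$, let $\phi(z)=\mathbb E\mathbf 1_A(z+\sqrt2G)$. Then

$$\nabla\phi(z)=2^{-1/2}\,\mathbb E\{\mathbf 1_A(z+\sqrt2G)G\},\qquad\nabla^2\phi(z)=\tfrac12\,\mathbb E\{\mathbf 1_A(z+\sqrt2G)(GG^\top-I_d)\}.$$

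Since $\operatorname{var}(G^\top SG)\le2\|S\|_F^2$, Cauchy–Schwarz gives $[\phi]_1\le1$ and $[\phi]_2\le1$. By Lemma 7, $[P^k\phi]_1+[P^k\phi]_2\le C\ell^3$ for $k\le R$. Telescoping and using (5),

$$|\tilde P^R\phi(0)-P^R\phi(0)|\le\sum_{k<R}\mathbb E\big|(\tilde P-P)P^{R-1-k}\phi(z_k)\big|\le C\ell^8\beta_0 .$$

Combine this with (16) and (17), and take the supremum over $A$. ∎

## B. Proofs for the Noisy Picard sampler

### B.1. Proof of Lemma 1

In case (a), the mean of $\lceil v\rceil$ evaluations is unbiased with variance at most 1.

In case (b) we use a randomly truncated Taylor series; see Chopin et al. (2024) for estimators of this type. Let $p=e^{-V(x)}$. The mean $B$ of a batch of $\lceil64v\rceil$ evaluations satisfies $\mathbb E(B/p-1)^2\le1/64$. By Chebyshev's and Hoeffding's inequalities, the median $M$ of $C\ell$ batch means satisfies $|M/p-1|\le1/4$ with probability at least $1-n^{-2}$.

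Condition on such a value of $M$, and let $R_i=1-B_i/M$ for new batch means $B_i$. Then $r=\mathbb ER_i=1-p/M$ satisfies $|r|\le1/3$, and $\mathbb ER_i^2\le5/36$. Let $H$ be independent of these variables, with $\mathbb P(H\ge k)=2^{1-k}$ for $k\ge1$, and put

$$\tilde V=-\log M+\sum_{k\ge1}\mathbf 1_{H\ge k}\,\frac{2^{k-1}}k\,R_1\cdots R_k .$$

The $k$th term has mean $r^k/k$ and $L^2$ norm at most $2^{-1/2}(5/18)^{k/2}$. These norms sum to less than 1. Hence $\tilde V$ has mean $-\log M-\log(1-r)=V(x)$ and variance at most 1.

The computed estimator keeps only the terms $k\le2\ell$, and returns $0$ if $M=0$. Since $\mathbb P(H>2\ell)=n^{-2}$, its law is within $2/n^2$ of that of an unbiased estimator with variance at most 1. It uses $Cv\ell$ evaluations, all at $x$.

It remains to bound the error, which is done in the analysis only. Let $\omega$ have mean zero and variance at most 1, and put $b=\mathbb E(\omega\mathbf 1_{|\omega|>n})$. Then $n|b|\le\mathbb E(\omega^2\mathbf 1_{|\omega|>n})$. Independently of $\omega$, set $\omega'=n\operatorname{sign}(b)$ with probability $|b|/(n+|b|)$, and $\omega'=\omega\mathbf 1_{|\omega|\le n}$ otherwise. Then $\mathbb E\omega'=0$, $|\omega'|\le n$, and

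$$\mathbb E\omega'^2\le n|b|+\mathbb E(\omega^2\mathbf 1_{|\omega|\le n})\le1,\qquad\mathbb P(\omega'\ne\omega)\le2/n^2 .\qquad∎$$

### B.2. Proof of Theorem 2

Algorithm 2 performs $N\cdot16\ell\cdot2\ell$ sweeps, and each sweep calls Lemma 1 at $2n$ points. We may therefore assume that all evaluations are normalized, at a cost of $256N\ell^2/n$ in total variation. Assumption 3 then holds in every step.

Define the *exact version* of Algorithm 2 by drawing $z\sim\nu$ in step 2(b). Then $X=y+\sqrt{h/2}\,z$ has density proportional to $\exp\{-V(x)-|x-y|^2/(2h)\}$, and $y'=X+\sqrt hG$. Write $\pi^h=\pi*\mathcal N(0,hI_d)$.

*Accuracy of the exact version.* If $y\sim\pi^h$, then $X\sim\pi$, and given $X$ the points $y$ and $y'$ are independent with law $\mathcal N(X,hI_d)$. Thus $y'\sim\pi^h$ and $(y+y')/2\sim\pi^{h/2}$. By data processing, $\mathrm{KL}\{\mathcal L(y)\,\|\,\pi^h\}$ never increases along the algorithm, where $\mathcal L(y)$ is the law of $y$ and $h$ is its current value. In particular, it is always at most $D$.

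Under the log-Sobolev inequality of Assumption 2, $k$ steps of the proximal sampler multiply the divergence from $\pi$ by at most $(1+mh)^{-2k}$ (Chen et al., 2022, Theorem 3). Here $mh=1/(2\kappa)$, so after $N_1$ steps $\mathrm{KL}\{\mathcal L(y)\,\|\,\pi^h\}\le\epsilon^2/8$. By Pinsker's inequality, the output is within $\epsilon/4$ of $\pi^h$ for the final value $h=2^{-N_2}/(2L)$.

Jensen's inequality and smoothness give $\pi^h\ge e^{-Lhd/2}\pi$ pointwise. Hence $\|\pi^h-\pi\|_{\mathrm{TV}}\le Lhd/2\le\epsilon/4$ for the final $h$. The exact version therefore has error at most $\epsilon/2$.

*Gradients along the exact version.* We use the known sub-Gaussian bound for $\nabla V$ under $\pi$, and recall its proof. From $V(x-u)\le V(x)-\langle\nabla V(x),u\rangle+L|u|^2/2$ we get $\mathbb E_\pi e^{\langle\nabla V,u\rangle}\le e^{L|u|^2/2}$. Averaging over $u\sim\mathcal N\{0,I_d/(2L)\}$ gives $\mathbb E_\pi e^{|\nabla V|^2/(4L)}\le2^{d/2}$.

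For $h\le1/(2L)$, we have $|\nabla V(X+\sqrt hG)|^2\le2|\nabla V(X)|^2+L|G|^2$. Therefore

$$\mathbb E_{\pi^h}e^{|\nabla V|^2/(8L)}\le2^{d/2}(4/3)^{d/2}\le e^d .$$

The Donsker–Varadhan inequality now gives $\mathbb E|\nabla V(y)|^2\le8L(D+d)$ at every step. Since $|\nabla U(0)|^2\le|\nabla V(y)|^2/(4L)$,

$$\mathbb E\beta(0)\le C\{(D/n)^{1/2}+n^{-1/4}\}.$$

*Comparison.* Couple Algorithm 2 with its exact version, using a maximal coupling of $y'$ as long as they agree. By Corollary 1, the probability that they first separate at a given step is at most $C\ell^8\,\mathbb E\beta(0)$, with the expectation taken under the exact version. The total error is thus at most

$$\epsilon/2+256N\ell^2/n+CN\ell^8\{(D/n)^{1/2}+n^{-1/4}\},$$

which is at most $\epsilon$ by (6) when $C_1$ is large enough.

Finally, $N=\tilde O(\kappa)$, and (6) gives $n=\tilde O(\kappa^2D/\epsilon^2+\kappa^4/\epsilon^4)$. Each sweep takes $\lceil Cvn\ell/K\rceil$ parallel iterations. ∎

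## C. Proofs of the lower bounds

### C.1. Proof of Proposition 1

Call step $i$ *open* if $|X_i+Z_i|^2-|X_i|^2\le2E_i$. A proposal is accepted exactly when its step is open and $\omega(X_i+Z_i)=2$.

Given the past, a step is open with probability at least $1/(4e)>1/11$. Indeed, it suffices that $\langle X_i,Z_i\rangle\le0$, $|Z_i|^2\le2$ and $E_i\ge1$, and these events are independent. Hence at least $T/20$ steps are open with probability $1-o(1)$ as $T\to\infty$, uniformly in $d$.

Fix the innovations and the algorithm's own randomness. The possible trajectories form a binary tree. An internal node is a history ending at an open step, and it is labelled by the proposal at that step. Distinct nodes correspond to sums of distinct subsets of the $Z_i$, so their labels are almost surely distinct. The true trajectory thus descends the tree by independent fair bits, and its depth is its number of open steps.

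Let $t=\lceil\log_2(8KT)\rceil$. Let $\mathcal T_r$ be the subtree rooted at the node of depth $rt$ on the true path, or the empty set if there is no such node. Let $\mathcal E_r$ be the event that no label in $\mathcal T_r$ is read during the first $r$ iterations.

The event $\mathcal E_r$ is determined by the bits outside $\mathcal T_r$. Given these bits, on $\mathcal E_r$, the next $K$ queries are fixed and the bits inside $\mathcal T_r$ are still fair. Each query falls in $\mathcal T_{r+1}$ with probability at most $2^{-t}$. Thus $\mathbb P(\mathcal E_r\setminus\mathcal E_{r+1})\le K2^{-t}\le1/(8T)$.

Suppose the algorithm uses $r$ iterations with $(r+1)t\le T/20$. Then $\mathcal E_r$ fails with probability at most $1/8$. On $\mathcal E_r$, a correct output for a path of depth at least $(r+1)t$ must predict $t$ unread fair bits, which has probability at most $1/8$. The success probability is therefore at most $1/4+o(1)<1/2$. ∎

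### C.2. Proof of Proposition 2

Draw $\theta\sim\mathcal N(0,8I_d)$ and let $V(x)=|x|^2/2-\langle\theta,x\rangle$, so that $\pi=\mathcal N(\theta,I_d)$. Then $\mathrm{KL}(\mu_0\,\|\,\pi)=|\theta|^2/2\le8d$ with probability $1-o(1)$ as $d\to\infty$. Let an evaluation return $ve^{-V(x)}$ with probability $1/v$, and $0$ otherwise. This satisfies Assumption 1(b), and it is exact when $v=1$.

Among at most $vd/100$ evaluations, at most $d/2$ are nonzero with probability at least $0.98$, by Markov's inequality. Each nonzero answer reveals one linear functional of $\theta$, and the other answers reveal nothing.

On this event, given the transcript and the algorithm's randomness, the projection of $\theta$ on a subspace of dimension at least $d/2$ is still centred Gaussian with covariance $8I$. By Anderson's inequality and the law of large numbers, the output $X$ then satisfies $|X-\theta|^2>3d$ with probability $1-o(1)$.

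Under $\pi$, the event $|X-\theta|^2>3d$ has probability $o(1)$. The total variation error, averaged over $\theta$, is therefore at least $0.98-o(1)$. It exceeds $1/2$ for some $\theta$ with $|\theta|^2/2\le8d$. ∎
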